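\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\phi}{\varphi}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{The sharp step size threshold for stochastic gradient descent\\ under a local \L{}ojasiewicz condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which constant step sizes guarantee local convergence of mini-batch stochastic gradient descent (SGD) to zero loss, for nonlinear least squares under a local \L{}ojasiewicz condition $|\nabla F|^2\ge\alpha F^{2\beta}$. The answer depends on the supremum $\kappa$ of the orders of the moments that the linearized iteration contracts. SGD converges with high probability if $\beta<3/4$ and $\kappa>0$, or if $3/4\le\beta<1$ and $\kappa>\frac83(2\beta-1)$. The second threshold cannot be lowered for any $\beta$. Thus neither the Lyapunov exponent nor mean-square stability is the correct criterion at degenerate minima. We also show that in quadratic neural networks a single redundant neuron raises the requirement from $\kappa>0$ to $\kappa>1$.
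\end{abstract}

\section{Introduction}
Fitting a neural network to $n$ data points with the squared error means minimizing
\begin{equation}\label{loss}
F(\theta)=\tfrac12|r(\theta)|^2,\qquad \theta\in\R^D,
\end{equation}
where $r:\R^D\to\R^n$ is the vector of residuals. Let $J$ be the Jacobian of $r$. Mini-batch stochastic gradient descent (SGD) with a constant step size $\eta$ is the iteration
\begin{equation}\label{sgd}
\theta_{k+1}=\theta_k-\eta\,J(\theta_k)^\top\xi_k\,r(\theta_k),
\end{equation}
where the random diagonal matrix $\xi_k$ selects and weights the batch.

Chatterjee \cite{Cha} proved that gradient descent reaches zero loss under a local inequality $|\nabla F|^2\ge\alpha F$, and verified this inequality for some deep networks of finite width. An and Lu \cite{AL} obtained the analogous result for SGD, with high probability. They assume that the step size is small compared with $\alpha$ and that $F$ is bounded away from zero near the boundary of a ball. Their work leaves open how large the step size may be, and what role the \L{}ojasiewicz condition plays in the answer.

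The second question matters because the inequality $|\nabla F|^2\ge\alpha F$ often fails for networks with redundant neurons \cite{DDJ,XDD}. What holds near every zero of an analytic loss is $|\nabla F|^2\ge\alpha F^{2\beta}$ for some $\beta\in[1/2,1)$ \cite{Loj}. For deterministic gradient descent, $\beta$ affects the speed of convergence but not the stability threshold for $\eta$. For SGD, the threshold is usually predicted by linearizing at the minimum. One then asks either for mean-square stability \cite{WME,MY} or for a negative Lyapunov exponent \cite{CE}. Neither prediction involves $\beta$.

In this work we show that the threshold for SGD does depend on $\beta$, and we compute it. Let $\kappa=\kappa(\eta)$ be the supremum of the $p$ for which the linearized iteration contracts $p$-th moments, and set
\begin{equation}\label{kstar}
\kappa_*(\beta)=\begin{cases}0,& 1/2\le\beta<3/4,\\[2pt] \frac83(2\beta-1),& 3/4\le\beta<1.\end{cases}
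\end{equation}
Theorem \ref{thm:main} states that if $\kappa>\kappa_*(\beta)$, then SGD converges locally to zero loss with high probability. It needs no confinement assumption and no information on the shape of the zero set. Theorem \ref{thm:sharp} states that this can fail whenever $0<\kappa<\kappa_*(\beta)$, for every rank-deficient linearization satisfying a mild irreducibility condition. Theorem \ref{thm:net} exhibits the effect in a standard network. There are step sizes at which a network of minimal width learns the data from a nearby initialization, while every wider network, with the same linearization, almost surely fails from almost every initialization.

The value \eqref{kstar} has the following heuristic explanation. Put $a=4\beta-2$. At a degenerate minimum it can take $w^{-a}$ steps to halve a residual of size $w$. Meanwhile this residual acts as additive noise on the stiff directions, where the sampling is also multiplicative. Such recursions have power-law tails of index $\kappa$ \cite{Kes,GSZ,HM}, so one expects a spike of size $w^{1-a/\kappa}$ during the wait. A spike of size $Y$ moves the parameters by about $Y^2$ in the flat directions, and a move of size $\sqrt w$ can double the residual. The spikes are therefore harmless when $2-2a/\kappa>1/2$, that is, when $\kappa>4a/3$.

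\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B(z,R)$ for an open ball. We put $r_k=r(\theta_k)$, and $\E_k$ is the expectation given $\mathcal F_k=\sigma(\xi_0,\dots,\xi_{k-1})$. Positive constants $c,C$ may change from line to line and may depend on $r$, $\eta$ and the law of $\xi_k$.

\section{Preliminaries}
Throughout, $r$ is $C^1$ and $z$ is a point with $r(z)=0$.

\begin{assumption}[local \L{}ojasiewicz condition]\label{A1}
There are $\alpha>0$ and $\beta\in[1/2,1)$ such that $|\nabla F|^2\ge\alpha F^{2\beta}$ in a neighborhood of $z$.
\end{assumption}

\begin{assumption}[smoothness]\label{A2}
The Jacobian $J$ is Lipschitz continuous in a neighborhood of $z$.
\end{assumption}

Both assumptions hold at every zero if $r$ is real analytic \cite{Loj}. This covers networks of any width and depth with tanh, sigmoid or softplus activations.

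\subsection*{Stochastic gradients}
\begin{assumption}[sampling]\label{A3}
The $\xi_k$ are independent copies of a random diagonal matrix $\xi$ that has nonnegative entries, takes finitely many values, and satisfies $\E\xi=I$.
\end{assumption}

For a uniformly chosen batch of size $b$, the entries of $\xi$ are $n/b$ on the batch and $0$ elsewhere.

Let $K=J(z)J(z)^\top$ be the tangent kernel matrix at $z$. Let $P$ be the orthogonal projection onto its range, and $P^\perp=I-P$. By \eqref{sgd} and Assumption \ref{A2}, for small $\delta$,
\begin{equation}\label{onestep}
|r_{k+1}-(I-\eta K\xi_k)r_k|\le C\delta|r_k|\qquad\text{if }\theta_k\in B(z,\delta).
\end{equation}
The product $\Pi_k=(I-\eta K\xi_{k-1})\cdots(I-\eta K\xi_0)$ preserves the range of $K$. By submultiplicativity we may define, for $p>0$,
\begin{equation}\label{kappa}
\Lambda(p)=\lim_{k\to\infty}\frac1k\log\E\|\Pi_kP\|^p,\qquad
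\kappa=\sup\{p>0:\Lambda(p)<0\}\in[0,\infty],
\end{equation}
with $\sup\emptyset=0$. We call $\kappa$ the \emph{tail index}. It depends only on $K$, $\eta$ and the law of $\xi$. By H\"older's inequality, $\Lambda$ is convex and $\Lambda(p)/p$ is nondecreasing. Hence $\Lambda(p)<0$ for $p<\kappa$, and $\Lambda(p)>0$ if $0<\kappa<p$.

The condition $\kappa>0$ says that the top Lyapunov exponent of $\Pi_kP$ is negative, and $\kappa>2$ is mean-square stability. If $\eta\|J(z)^\top\xi J(z)\|<2$ for every batch, then $\kappa=\infty$. Since $\E\Pi_k=(I-\eta K)^k$, we also have
\begin{equation}\label{gdstable}
\kappa>1\quad\Longrightarrow\quad\eta\|K\|<2 .
\end{equation}

We call $(K,\xi)$ \emph{irreducible} if $n\ge2$, the graph on $\{1,\dots,n\}$ with edges $\{K_{ij}\ne0\}$ is connected, and the values of $\xi$ span the diagonal matrices. The last condition holds for uniform batches of any size $b<n$. Irreducibility is used only for the negative results.

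The next lemma turns the sign of $\Lambda$ into a one-step inequality. Functions of this kind go back to Baxendale and Stroock \cite{BS} and were used for SGD in \cite{CE}. The proof is in Appendix \ref{app:lem}.

\begin{lem}\label{lem:lyap}
In each case below there are $\sigma>0$ and a continuous nonnegative function on $\R^n$, homogeneous of the indicated degree, with the following property. The stated inequality holds for every $u\in\R^n$ and every random vector $u'$ with $|u'-(I-\eta K\xi)u|\le\sigma|u|$.
\begin{enumerate}[(a)]
\item If $0<q<\kappa$, there is $V_q$ of degree $q$ with $V_q(u)\ge|Pu|^q$ and
\[
\E V_q(u')-V_q(u)\le-\tfrac12|u|^q+C|P^\perp u|^q .
\]
\item If $(K,\xi)$ is irreducible and $0<\kappa<p$, there is $U_p$ of degree $p$ with
\[
\E U_p(u')-U_p(u)\ge\tfrac12|u|^p .
\]
\end{enumerate}
\end{lem}

By \eqref{onestep}, the lemma applies to $u=r_k$ and $u'=r_{k+1}$ when $\theta_k$ is close to $z$.

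\subsection*{Comparison to previous convergence results}
\begin{itemize}
\item \cite{AL,Woj,LDBDM} prove convergence with small constant steps when $\beta=1/2$, and \cite{LN} treats continuous time. The noise in \cite{AL,Woj} is any noise with variance $O(F)$. We use the least-squares structure of \eqref{sgd}, and in return we reach every $\beta<1$ and the sharp range of step sizes.
\item \cite{Tad,DK,WKAD} allow every $\beta<1$, but their step sizes tend to zero, so no threshold appears.
\item The closest work is that of Chemnitz and Engel \cite{CE}. They assume that $K$ is invertible on the zero set, which implies Assumption \ref{A1} with $\beta=1/2$. Under mild further conditions they show that the sign of the Lyapunov exponent decides whether $z$ lies in the support of the law of the limit. The easy case $\beta<3/4$ of Theorem \ref{thm:main} is a modest extension of their positive result. Our contribution is the range $\beta\ge3/4$, where their criterion turns out to fail.
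\end{itemize}

\section{Main result}
\begin{thm}\label{thm:main}
Let Assumptions \ref{A1}--\ref{A3} hold, and suppose that $\kappa>\kappa_*(\beta)$. For every sufficiently small $R>0$ there are $C,\gamma_0>0$ such that the following holds for all $\theta_0\in B(z,R/2)$. With probability at least $1-CF(\theta_0)^{\gamma_0}$, the iterates \eqref{sgd} stay in $B(z,R)$, converge to a point $\theta_*$ with $F(\theta_*)=0$, and satisfy
\begin{equation}\label{rate}
\sum_{k\ge0}F(\theta_k)^s<\infty\qquad\text{for every }s>2\beta-1 .
\end{equation}
\end{thm}

For $\beta>1/2$, \eqref{rate} is the summed form of the gradient flow rate $k^{-1/(2\beta-1)}$.

When $\beta\ge3/4$, the loss need not decrease in expectation. We measure progress instead by the Moreau envelope of the \emph{norm} of the residual,
\begin{equation}\label{envelope}
\phi(\theta)=\min_{\theta'}\Big\{|r(\theta')|+\frac1{2\eps}|\theta-\theta'|^2\Big\},
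\end{equation}
for a small constant $\eps$. The idea of following the distance from a stochastic iterate to its proximal point is due to Davis and Drusvyatskiy \cite{DD}. We apply it over long blocks, as follows.
\begin{enumerate}[(1)]
\item If $\phi(\theta_0)=w$, we run about $1/w$ steps. The mean linearized dynamics reduce the distance to the proximal point by a fixed factor.
\item The nonlinear error is controlled by $\sum|r_k|^2$ over the block. We bound this sum using only moments of order below $\kappa$, uniformly in the small eigenvalues of the tangent kernel.
\item When $\kappa>\kappa_*(\beta)$, the gain exceeds the error. A power of $\phi$ is then a supermartingale along the blocks, and it controls the distance traveled.
\end{enumerate}

The following lemma carries out (1) and (2).

\begin{lem}\label{lem:block}
Let Assumptions \ref{A1}--\ref{A3} hold with $\beta\ge3/4$, and put $a=4\beta-2\in[1,2)$. Suppose that $\frac43a<p<\min\{\kappa,\frac83\}$, and set
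\[
\bar p=\min\{p,2\},\qquad \gamma=\min\{\tfrac34p-a,\ 1-\tfrac a2,\ \tfrac13\}.
\]
There are $\delta,\eps,w_*,c,C>0$ with the following property. Let $\theta_0\in B(z,\delta/2)$ with $0<w:=\phi(\theta_0)\le w_*$. Let $\hat\theta$ be a minimizer in \eqref{envelope} for $\theta_0$, and $\rho=|\theta_0-\hat\theta|$. Then $\rho^2\ge cw^a$, and there are an integer $N\ge1$ and an event $E\in\mathcal F_N$ such that
\begin{enumerate}[(i)]
\item $\E[\phi(\theta_N)\one_E]\le w-c\rho^2$;
\item $\Pr(E^c)+\E[|\theta_N-\theta_0|\one_E]\le Cw^{\gamma-1}\rho^2$;
\item $|\theta_k-\theta_0|\le Cw^{1/4}$ on $E$, for all $k\le N$;
\item $\E[\one_E\sum_{k<N}|r_k|^q]\le Cw^{q-1}$ for $1\le q\le\bar p$.
\end{enumerate}
\end{lem}

\begin{proof}
We choose $\delta$ small, then $\eps$ small, then $w_*$ small. In this proof $c,C$ do not depend on $\eps$, while $c_\eps,C_\eps$ may. Put
\[
\hat r=r(\hat\theta),\quad \hat J=J(\hat\theta),\quad \hat K=\hat J\hat J^\top,\quad S=I-\eta\hat J^\top\hat J,\quad d_k=\theta_k-\hat\theta,\quad L=\Big\lfloor\frac{\eps}{4\eta w}\Big\rfloor .
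\]
Since $w=|\hat r|+\rho^2/(2\eps)$, we have
\begin{equation}\label{sizes}
|\hat r|\le C\eps L^{-1},\qquad \rho\le C\eps L^{-1/2}.
\end{equation}
The optimality condition in \eqref{envelope} gives a vector $u$ with
\begin{equation}\label{opt}
|u|\le1,\qquad \hat r=|\hat r|u,\qquad d_0=\eps\hat J^\top u .
\end{equation}
If $|\hat r|\ge w/2$, then $\rho=\eps|\nabla F(\hat\theta)|/|\hat r|\ge c_\eps w^{a/2}$ by Assumption \ref{A1}. Otherwise $\rho^2>\eps w\ge\eps w^a$. In both cases $\rho^2\ge c_\eps w^a$.

Write $r_k=\hat r+\hat Jd_k+\omega_k$, where $|\omega_k|\le C|d_k|^2$ as long as $\theta_k\in B(z,\delta)$. Let $\zeta_k=(\xi_k-I)r_k$ and $\nu=\eta|\hat r|/\eps$, so that $\eta\hat J^\top\hat r=\nu d_0$ and $\nu L\le1/4$. By \eqref{sgd}, $d_k=\bar d_k+e_k+v_k$, where $\bar d_0=d_0$, $e_0=v_0=0$, and
\begin{equation}\label{split}
\begin{aligned}
\bar d_{k+1}&=S\bar d_k-\nu d_0,\\
e_{k+1}&=Se_k-\eta\hat J^\top\zeta_k,\\
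v_{k+1}&=Sv_k-\eta\hat J^\top\omega_k-\eta(J(\theta_k)-\hat J)^\top\xi_kr_k .
\end{aligned}
\end{equation}
For a sequence $y$, write $\|y\|_{q,t}=(\sum_{k<t}|y_k|^q)^{1/q}$. By \eqref{gdstable}, $\eta\|\hat K\|\le2-c$ for small $\delta$. Hence $|Sy+\hat J^\top b|^2\le|y|^2-c|\hat Jy|^2+C|b|^2$ for all $y,b$. It follows that every solution of $y_{k+1}=Sy_k+\hat J^\top b_k+f_k$ satisfies
\begin{equation}\label{energy}
\max_{k\le t}|y_k|+\|\hat Jy\|_{2,t}\le C\big(|y_0|+\|b\|_{2,t}+\|f\|_{1,t}\big).
\end{equation}
Indeed, for $f=0$ we sum the preceding inequality, and the general case follows by superposition.

\medskip\noindent\emph{Step 1: the mean part contracts.}
By \eqref{energy},
\begin{equation}\label{meanbound}
\max_{k\le L+1}|\bar d_k|+\|\hat J\bar d\|_{2,L+1}\le C\rho .
\end{equation}
Let $L/2\le k\le L$. On an eigenvector of $\hat J^\top\hat J$ with eigenvalue $\mu$, the component of $\bar d_k$ is that of $d_0$ multiplied by
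\[
\chi=\lambda^k-\nu\sum_{j<k}\lambda^j,\qquad \lambda=1-\eta\mu\in[-1+c,1].
\]
If $|\lambda|^k\le1/2$, then $|\chi|\le3/4$. Otherwise $\lambda>0$, because $L$ is large, and $0\le\chi\le e^{-\eta\mu L/2}-\nu L/4$. Thus $|\chi|\le1$ always. Since $L\ge\eps/(8\eta w)$, we have $|\chi|\le1-\frac1{64}$ if $|\hat r|\ge w/2$ or $\mu\ge w/(2\eps)$. If $|\hat r|<w/2$, then by \eqref{opt} the part of $d_0$ belonging to eigenvalues below $w/(2\eps)$ has squared norm at most $\eps w/2\le\rho^2/2$. In all cases,
\begin{equation}\label{contract}
|\bar d_k|\le(1-\tfrac1{256})\rho\qquad\text{for }L/2\le k\le L .
\end{equation}

\medskip\noindent\emph{Step 2: the nonlinear part.}
Let $Q_t=\|r\|_{2,t}^2+\|e\|_{2,t}^2$. Let $\tau$ be the first $t$ at which
\[
Q_t>\eps L^{-1/2},\qquad\text{or}\qquad\|r\|_{1,t}>\sqrt\eps,\qquad\text{or}\qquad t=L+1 .
\]
We abbreviate $\|\cdot\|_q=\|\cdot\|_{q,\tau}$ and $Q=Q_\tau$. We have $|r_0|\le CL^{-1/2}$ by \eqref{sizes}, and $|r_{k+1}|+|e_{k+1}|\le C(|r_k|+|e_k|)$. So the last term of each sum is controlled by the earlier ones, and
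\begin{equation}\label{apriori}
Q\le C\eps L^{-1/2},\qquad\|r\|_1\le2\sqrt\eps .
\end{equation}
Since $|\theta_t-\theta_0|\le C\|r\|_{1,t}$, induction on $t$ shows that the iterates up to time $\tau$ lie in $B(z,\delta)$. This justifies the local bounds used here.

Let $m_t=\max_{k\le t}|v_k|$. For $k<t\le\tau$ we have $|d_k|\le C\rho+m_{t-1}+|e_k|$. Inserting this in \eqref{split} and \eqref{energy} gives
\[
m_t+\|\hat Jv\|_{2,t}+\|\omega\|_{2,t}\le C\big[\sqrt L(\rho+m_{t-1})+\sqrt\eps\,\big](\rho+m_{t-1})+CQ .
\]
Suppose that $\rho+m_{t-1}\le\sqrt{\eps/L}$, which holds for $t=1$. Then the bracket is at most $2\sqrt\eps$, and the term with $m_{t-1}$ can be absorbed on the left. The left side is therefore at most $C(\sqrt\eps\rho+Q)\le C\eps L^{-1/2}$, so $\rho+m_t\le\sqrt{\eps/L}$ as well. By induction,
\begin{equation}\label{vbound}
m_\tau+\|\hat Jv\|_2+\|\omega\|_2\le C(\sqrt\eps\rho+Q).
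\end{equation}

Put $x_k=\hat Je_k$ and $h_k=r_k-x_k=\hat r+\hat J\bar d_k+\hat Jv_k+\omega_k$. By \eqref{meanbound} and \eqref{vbound}, $\|h-\hat r\|_2\le C(\rho+Q)$. Using \eqref{sizes}, \eqref{apriori} and H\"older's inequality, we obtain
\begin{equation}\label{hbound}
\|h\|_q\le C\eps L^{1/q-1}\quad(1\le q\le2),\qquad
\E\|h\|_p^p\le CH,\quad H:=L^{1-p}+\rho^2+\E Q^2 .
\end{equation}
For $p>2$, the second bound uses $\|h-\hat r\|_p\le\|h-\hat r\|_2$ and $\rho,Q\le1$.

\medskip\noindent\emph{Step 3: moments of the residual.}
Let $q\in\{4/3,\bar p,p\}$. We claim that there is a martingale $M^{(q)}$, starting at $0$, with increments bounded by $C(|r_k|+|h_k|)^q$ for $k<\tau$, such that
\begin{equation}\label{maxreg}
\|r\|_q^q\le C\|h\|_q^q+M^{(q)}_\tau .
\end{equation}
Since $\|\hat K-K\|\le C\delta$, each eigenvalue $\mu_i$ of $\hat K$ is either at most $C\delta$ or at least $c$. Let $\mathcal I$ index the nonzero eigenvalues of the first kind. In an orthonormal eigenbasis of $\hat K$, \eqref{split} gives
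\[
x^i_{k+1}=x^i_k-\eta\mu_i(x^i_k+\zeta^i_k),\qquad x_0^i=0 .
\]
In particular $x^i\equiv0$ if $\mu_i=0$. A unit eigenvector $y$ with eigenvalue $\mu\ge c$ has $P^\perp y=\mu^{-1}P^\perp(\hat K-K)y=O(\delta)$. Therefore
\begin{equation}\label{perp}
|P^\perp r_k|\le|h_k|+\sum_{i\in\mathcal I}|x^i_k|+C\delta|x_k| .
\end{equation}
Because $q>1$, the function $|\cdot|^q$ is $C^1$. By homogeneity, for $i\in\mathcal I$,
\[
\mu_i^{-1}\big(|x^i_{k+1}|^q-|x^i_k|^q\big)=-\eta q\,|x^i_k|^{q-1}\operatorname{sgn}(x^i_k)\,(x^i_k+\zeta^i_k)+o(1)(|x_k|+|r_k|)^q,
\]
where $o(1)\to0$ uniformly as $\delta\to0$. Define
\[
W_k=V_q(r_k)+C_1\sum_{i\in\mathcal I}\mu_i^{-1}|x^i_k|^q .
\]
Use Lemma \ref{lem:lyap}(a), \eqref{perp}, $\E_k\zeta_k=0$ and $|x_k|\le|r_k|+|h_k|$. Choosing first $C_1$ large and then $\delta$ small, we get for $k<\tau$
\[
\E_kW_{k+1}-W_k\le-\tfrac14|r_k|^q+C|h_k|^q,\qquad|W_{k+1}-W_k|\le C(|r_k|+|h_k|)^q .
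\]
Also $W_\tau\ge0$ and $W_0\le C|h_0|^q$. Summing proves \eqref{maxreg}, with $M^{(q)}_t=4\sum_{k<t}(W_{k+1}-\E_kW_{k+1})$.

Taking expectations in \eqref{maxreg} and using \eqref{hbound} gives
\begin{equation}\label{rmom}
\E\|r\|_{\bar p}^{\bar p}\le CL^{1-\bar p},\qquad\E\|r\|_p^p\le CH .
\end{equation}
Since $1\le p/q\le2$, the Burkholder--Davis--Gundy inequality gives
\[
\E|M^{(q)}_\tau|^{p/q}\le C\,\E\sum_{k<\tau}(|r_k|+|h_k|)^p\le CH .
\]
Set $Y=|M_\tau^{(4/3)}|^{3/4}+|M_\tau^{(\bar p)}|^{1/\bar p}+\|r\|_p$. Then
\begin{equation}\label{Y}
\|r\|_{4/3}\le C\eps L^{-1/4}+Y,\qquad\|r\|_2\le CL^{-1/2}+Y,\qquad\E Y^p\le CH .
\end{equation}
The middle bound comes from \eqref{maxreg} if $p\ge2$, and from $\|r\|_2\le\|r\|_p$ if $p<2$.

\medskip\noindent\emph{Step 4: closing the estimate.}
We first show that $\E\|e\|_2^4\le C\E\|r\|_2^4$. Write $e_k=\hat J^\top\tilde e_k$, where $\tilde e_0=0$ and $\tilde e_{k+1}=(I-\eta\hat K)\tilde e_k-\eta\zeta_k$. Then
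\[
|\tilde e_{k+1}|^2\le|\tilde e_k|^2-c|e_k|^2+C|r_k|^2-2\eta\ip{(I-\eta\hat K)\tilde e_k}{\zeta_k}.
\]
The last term is a martingale difference bounded by $C|\tilde e_k||r_k|$. For $X=\max_{k\le\tau}|\tilde e_k|^2+\|e\|_2^2$, summation and Doob's inequality give $\E X^2\le C\E\|r\|_2^4+C\E[X\|r\|_2^2]$. Hence $\E X^2\le C\E\|r\|_2^4$.

Now \eqref{apriori} and \eqref{Y} yield
\[
\E Q^2\le C\E\|r\|_2^4\le CL^{-2}+C\E\min\{Y,L^{-1/4}\}^4\le CL^{-2}+CL^{p/4-1}H .
\]
As $p<8/3$, we have $L^{-2}\le L^{-3p/4}$ and $L^{p/4-1}\le L^{-1/3}$. So the term $\E Q^2$ inside $H$ can be absorbed, and
\begin{equation}\label{Theta}
\E Q^2+L^{p/4-1}H\le C\Theta,\qquad\Theta:=L^{-3p/4}+L^{-1/3}\rho^2\le C_\eps w^\gamma\rho^2 .
\end{equation}
The last inequality follows from $\rho^2\ge c_\eps w^a$. This is where the hypothesis $p>4a/3$ enters.

If $\tau\le L$, then $Q>\eps L^{-1/2}$ or $\|r\|_1>\sqrt\eps$. By H\"older's inequality and \eqref{Y}, $\|r\|_1\le C\eps+CL^{1/4}Y$. Markov's inequality therefore gives
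\begin{equation}\label{fail}
\Pr(\tau\le L)\le C_\eps\big(L\,\E Q^2+L^{p/4}H\big)\le C_\eps L\Theta\le C_\eps w^{\gamma-1}\rho^2 .
\end{equation}
Next, $\sum_k\E[|e_k|^2\one_{\tau>k}]\le\E Q\le C\sqrt\Theta$. Hence some integer $N\in[L/2,L]$ satisfies
\[
\E[|e_N|^2\one_{\tau>N}]\le C\sqrt\Theta/L\le C\Theta .
\]
Take this $N$ and $E=\{\tau>N\}$. By \eqref{contract}, \eqref{vbound} and \eqref{Theta}, for small $\eps$ and then small $w_*$,
\begin{equation}\label{final}
\E[|d_N|^2\one_E]^{1/2}\le(1-\tfrac1{256}+C\sqrt\eps)\rho+C\sqrt\Theta\le(1-\tfrac1{512})\rho .
\end{equation}
Since $\phi(\theta_N)\le|\hat r|+|d_N|^2/(2\eps)$, this proves (i). It also gives
\[
\E[|\theta_N-\theta_0|\one_E]\le2\rho\le C_\eps w^{-a/2}\rho^2,
\]
which together with \eqref{fail} proves (ii). For $k<\tau$ we have $|d_k|\le C\rho+m_\tau+\sqrt Q\le CL^{-1/4}$, which is (iii). Finally, (iv) follows from the first bound in \eqref{rmom} and H\"older's inequality.
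\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The case $\beta\ge3/4$.} Since $\kappa>4a/3$ and $a<2$, we can choose $p$ as in Lemma \ref{lem:block}. Let $R\le\delta/2$, and decrease $w_*$ so that the bound in (iii) is at most $R/4$. We have $\phi(\theta_0)\le|r_0|$, so by enlarging $C$ we may assume that $\phi(\theta_0)\le w_*$.

Apply the lemma repeatedly, starting each block at the end of the previous one. Let $t_j,w_j,\rho_j,E_j$ be the starting time and the quantities $w,\rho,E$ of the $j$-th block. If some $w_j=0$, then SGD has reached a zero and stays there; we regard all later blocks as successful and omit them from the sums below. Let $A_j$ be the event that $E_i$ occurs for all $i<j$, and that $w_i\le w_*$ and $\theta_{t_i}\in B(z,3R/4)$ for all $i\le j$. For $0<\lambda\le1$, part (i) and concavity give
\[
\E[w_{j+1}^\lambda\one_{E_j}\mid\mathcal F_{t_j}]\le w_j^\lambda-c\lambda w_j^{\lambda-1}\rho_j^2\qquad\text{on }A_j .
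\]
Summing over $j$,
\begin{equation}\label{super}
c\lambda\,\E\sum_jw_j^{\lambda-1}\rho_j^2\one_{A_j}+w_*^\lambda\sum_j\Pr\big(A_j\cap E_j\cap\{w_{j+1}>w_*\}\big)\le w_0^\lambda .
\end{equation}
Take $\lambda=\gamma$ and use (ii). We find that
\[
\sum_j\Pr(A_j\setminus E_j)+\E\sum_j|\theta_{t_{j+1}}-\theta_{t_j}|\one_{A_j\cap E_j}\le Cw_0^\gamma .
\]
Together with Markov's inequality, these bounds cover all three ways of leaving $A_\infty=\bigcap_jA_j$. Thus $\Pr(A_\infty)\ge1-Cw_0^\gamma\ge1-CF(\theta_0)^{\gamma/2}$.

Almost surely on $A_\infty$, the sequence $\theta_{t_j}$ has finite length. Also $w_j\to0$, by \eqref{super} and $\rho_j^2\ge cw_j^a$. By (iii), the whole sequence $\theta_k$ stays in $B(z,R)$ and converges. For $a<q\le\bar p$ we have $w_j^{q-1}\le Cw_j^{q-a-1}\rho_j^2$. So (iv) and \eqref{super} with $\lambda=q-a$ give $\sum_k|r_k|^q<\infty$ almost surely on $A_\infty$. This proves \eqref{rate} and $F(\theta_*)=0$.

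\medskip\noindent\emph{The case $\beta<3/4$.} We first show that the minimum is nondegenerate; a similar gap between exponents is observed in \cite{RB}. Write $\theta=z+x+y$ with $x\in\ker J(z)$ and $y\perp\ker J(z)$. On $B(z,\delta)$,
\[
\nabla F(\theta)-\nabla F(\theta')=J(z)^\top J(z)(\theta-\theta')+O(\delta|\theta-\theta'|).
\]
So $F$ is strongly convex in $y$ near $z$, with a minimizer $y(x)$ that depends continuously on $x$. The function $G(x)=F(z+x+y(x))$ is $C^1$, with $\nabla G(x)=\nabla F(z+x+y(x))$, and $G(x)\le F(z+x)\le C|x|^4$. Hence $\Gamma=G^{1-\beta}$ is $o(|x|)$, while $|\nabla\Gamma|\ge c_0>0$ on $\{G>0\}$ by Assumption \ref{A1}.

Suppose that $G(x_0)>0$ for some $|x_0|\le t/2$, with $t$ small. On the ball $|x|\le t$, the function $\Gamma(x)-\frac{c_0}2|x-x_0|$ is positive at $x_0$ and negative on the boundary. At its maximum, $G>0$ and $|\nabla\Gamma|\le c_0/2$, a contradiction. So $G\equiv0$ near $0$.

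It follows that $r(\theta)=(J(z)+O(\delta))(y-y(x))$, and hence $|P^\perp r|\le C\delta|r|$, on $B(z,\delta)$. Fix $0<q<\min\{\kappa,1\}$, let $R$ be small, and let $\tau$ be the exit time from $B(z,R)$. On this ball $V_q(r)$ is comparable to $|r|^q$, so Lemma \ref{lem:lyap}(a) gives
\[
\E[|r_k|^q\one_{\tau>k}]\le Ce^{-ck}|r_0|^q .
\]
The length of the path up to time $\tau$ is at most $C\sum_{k<\tau}|r_k|$, and its $q$-th moment is at most $C|r_0|^q$. Thus $\Pr(\tau<\infty)\le C|r_0|^q$. On $\{\tau=\infty\}$ the residuals almost surely decay geometrically, which proves the remaining claims.
\end{proof}

\section{Non-convergence below the threshold}
We now show that the condition $\kappa>\frac83(2\beta-1)$ cannot be relaxed. The basic observation is that SGD with a finite tail index cannot converge slowly.

\begin{lem}\label{lem:speed}
Suppose that $(K,\xi)$ is irreducible and $0<\kappa<p$. Let $\mathcal U$ be a bounded open set from which one step of \eqref{sgd} always satisfies $|r_{k+1}-(I-\eta K\xi_k)r_k|\le\sigma|r_k|$, with $\sigma$ as in Lemma \ref{lem:lyap}(b). Then $\sum_kF(\theta_k)^{p/2}<\infty$ almost surely on the event that the iterates eventually remain in $\mathcal U$.
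\end{lem}

\begin{proof}
Fix $k_0$, and let $\tau$ be the first $k\ge k_0$ with $\theta_k\notin\mathcal U$. On $\{\tau>k_0\}$, the values $U_p(r_k)$ for $k_0\le k\le\tau$ are uniformly bounded. Summing Lemma \ref{lem:lyap}(b) gives $\E\sum_{k_0\le k<\tau}|r_k|^p<\infty$.
\end{proof}

Compared with the rate $k^{-1/(2\beta-1)}$, this lemma only suggests an obstruction when $\kappa<4\beta-2$. To gain the factor $4/3$, we build a landscape in which every spike pushes the iterates away from the minimum, and in which every way back is slow.

\begin{thm}\label{thm:sharp}
Let $K$ be a singular positive semidefinite matrix, let $\xi$ satisfy Assumption \ref{A3}, and suppose that $(K,\xi)$ is irreducible. Let $\beta\in[3/4,1)$, and let $\eta$ be such that
\[
0<\kappa<\tfrac83(2\beta-1).
\]
Then there are $\delta>0$ and a $C^2$ residual map with the following properties.
\begin{enumerate}[(i)]
\item It satisfies Assumptions \ref{A1} and \ref{A2} at $z=0$ with exponent $\beta$, and $J(0)J(0)^\top=K$.
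\item From every $\theta_0\in B(0,\delta)$ with positive first coordinate, SGD leaves $B(0,\delta)$ almost surely.
\end{enumerate}
If $\beta=1-\frac1{2m}$ for an integer $m\ge2$, and $0<\kappa<4-2/\beta$, then $r$ can be chosen polynomial. For $\beta=3/4$ the two ranges of $\kappa$ coincide.
\end{thm}

\begin{proof}
Put $a=4\beta-2$. We choose $m\ge2$ and $p\ge1$ such that
\begin{equation}\label{exponents}
\nu:=2m(1-\beta)\le1,\qquad\kappa<p<\frac{2m}{2m-1}\,a .
\end{equation}
In the polynomial case $m$ is the given integer, $\nu=1$, and the upper bound for $p$ equals $4-2/\beta$. This covers $\beta=3/4$. In the general case we may thus assume $\beta>3/4$, and we take a real $m$ slightly larger than $2$.

\medskip\noindent\emph{The landscape.}
Write $K=GG^\top$, where $G$ has full column rank, and let $b\in\ker K$ be a unit vector. With parameters $\theta=(x,t,y)$, where $x,t\in\R$, set
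\begin{equation}\label{example}
r=(1-x)Gy+g(x,t)\,b,\qquad F=\tfrac12(1-x)^2|Gy|^2+\tfrac12g^2 .
\end{equation}
In the polynomial case, $g=x^m$. In the general case, $g=0$ for $x\le0$, and
\[
g(x,t)=2^{-mj}\psi(2^jx,2^{\nu j}t)\qquad\text{for }2^{-j}\le x\le2^{1-j},\ j\in\mathbb Z,
\]
where $\psi$ is defined on $[1,2]\times\R$ as follows. Fix disjoint closed intervals $I_1,I_2\subset(1,2)$. Let $\psi_0$ be smooth and nondecreasing, equal to $X^m$ near $X=1$ and $X=2$, with $\psi_0'=0$ exactly on $I_1\cup I_2$. Let $\omega_1,\omega_2$ be smooth cutoffs with disjoint supports in $(1,2)$, with $\omega_l=1$ near $I_l$. Let $\chi\ge0$ be smooth and positive exactly on $(-\frac12,\frac12)$. With $u_1=\sin$, $u_2=\cos$ and a small $\eps_0>0$, put
\[
\psi(X,T)=\psi_0(X)+\eps_0\sum_{l=1,2}\omega_l(X)\big[u_l(T)+X\chi(u_l'(T))\big].
\]
For $X\notin I_1\cup I_2$ we have $\psi_X>0$. For $X\in I_l$, we have $\psi_X=0$ exactly when $|u_l'(T)|\ge\frac12$, and then $\psi_T=\eps_0u_l'(T)\ne0$. So $\psi$ is positive, periodic in $T$, and has no critical points. Since $\max\{|\sin|,|\cos|\}>0.7$,
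\begin{equation}\label{terrace}
\text{for every $T_0$ there is $l$ such that $\psi_X=0$ on $I_l\times[T_0-\tfrac15,T_0+\tfrac15]$.}
\end{equation}

The second derivatives of $g$ are $O(|x|^{m-2})$ near $x=0$, because $\nu\le1$. So $g$ is $C^2$. In both cases, for small $x>0$,
\[
cx^m\le g\le Cx^m,\qquad|g_x|\le Cx^{m-1},\qquad|g_t|\le Cx^{m-\nu},\qquad|\nabla g|\ge cx^{m-\nu}.
\]
As $m-\nu=m(2\beta-1)$, we have $|g||\nabla g|\ge c|g|^{2\beta}$ near $0$, also for $x\le0$. By \eqref{example}, $|\nabla F|\ge c(|y|+|g||\nabla g|)\ge cF^\beta$ near $0$. This proves (i).

\medskip\noindent\emph{The dynamics.}
One step of SGD changes $x$ and $t$ by
\begin{equation}\label{dx}
\Delta x=\eta(1-x)\ip{Gy}{\xi Gy}+\eta g\ip{Gy}{\xi b}-\eta g_x\ip b{\xi r},\qquad
\Delta t=-\eta g_t\ip b{\xi r}.
\end{equation}
The first term of $\Delta x$ is nonnegative, and the second has conditional mean zero. In $B(0,\delta)\cap\{x>0\}$ we therefore have
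\begin{equation}\label{down}
\Delta x\ge-Cx^{m-1}|r|\ge-C\delta x .
\end{equation}
Here and below, the constants do not depend on the small number $\delta$.

Start in $B(0,\delta)$ with $x_0=\rho>0$. Let $\tau$ be the first time at which $x_k\notin[\rho/4,2\rho]$ or $\theta_k\notin B(0,\delta)$. Call a time $k<\tau$ \emph{large} if $|r_k|^2\ge6\rho/\eta$, and \emph{small} otherwise. By Assumption \ref{A3}, $\ip{Gy}{\xi Gy}\ge|Gy|^2$ with probability at least $c$. If this happens at a large time, then $\Delta x>2\rho$ by \eqref{example} and \eqref{dx}, so $\tau=k+1$. Hence the expected number of large times is at most $C$.

Consider $Z_k=\min\{U_p(r_k),C_0\rho^{p/2}\}$, where $C_0$ is so large that the truncation is inactive at $k$ and $k+1$ whenever $k$ is small. By Lemma \ref{lem:lyap}(b), the conditional mean of $Z_{k+1}-Z_k$ is at least $\frac12|r_k|^p$ at small times. At large times it is at least $-C_0\rho^{p/2}$. Therefore $\E\sum_{k\text{ small}}|r_k|^p\le C\rho^{p/2}$. Since $c\rho^m\le|r_k|\le C\delta$ for $k<\tau$, and $p\ge1$,
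\begin{equation}\label{length}
\mathcal L:=\E\sum_{k<\tau}|r_k|\le C\delta+C\rho^{m(1-p)+p/2}.
\end{equation}
In particular $\tau<\infty$ almost surely. We claim that
\begin{equation}\label{claim}
\Pr(x_\tau<\rho/4)\le C\rho^{m-2\nu}\mathcal L .
\end{equation}

In the polynomial case this follows from \eqref{down} and Markov's inequality. In the general case, choose $j$ with $\rho/2<2^{1-j}\le\rho$. By \eqref{terrace}, there is an interval $I\subset(\rho/4,\rho)$ of length at least $c\rho$ such that $g_x(x,t)=0$ for $x\in I$ and $|t-t_0|\le c\rho^\nu$. Since $|\Delta t|\le C\rho^{m-\nu}|r|$, the probability that $t$ leaves this range by time $\tau$ is at most $C\rho^{m-2\nu}\mathcal L$.

Suppose that $t$ does not leave it and that $x_\tau<\rho/4$. By \eqref{down}, downward steps are shorter than $|I|/2$. So $x$ decreases by at least $|I|/2$ over a run of consecutive steps that all start in $I$. By \eqref{dx}, the martingale $\sum_k\eta g(x_k,t_k)\ip{Gy_k}{\xi_kb}$ decreases at least as much over this run. Its increments are $O(\rho^m|r_k|)$, so by Doob's inequality this has probability at most $C\rho^{2m-2}\mathcal L$. As $2m-2\ge m-2\nu$, we obtain \eqref{claim}.

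We have $m\ge2\nu$ and $2m-2\nu=ma$. Hence \eqref{exponents}, \eqref{length} and \eqref{claim} give, for small $\delta$,
\[
\Pr(x_\tau<\rho/4)\le C\delta+C\rho^{ma-p(m-1/2)}\le\tfrac1{32}.
\]
Also $x_\tau\ge\rho/8$ by \eqref{down}. Consequently
\[
\E\big[x_\tau^{-1}\one_{\theta_\tau\in B(0,\delta)}\big]\le\Big(\frac12+\frac8{32}\Big)\rho^{-1}=\frac34x_0^{-1}.
\]
Now restart at time $\tau$ and repeat. Since $x^{-1}\ge\delta^{-1}$ in the ball, the probability of staying in it for $j$ rounds is at most $\delta x_0^{-1}(3/4)^j$. This tends to zero, which proves (ii).
\end{proof}

\begin{rem}
Every tail index $\kappa_0\in(0,\infty)$ occurs. Take $n=2$, batches of size one, and $K$ of rank one with $2\eta K_{11}=1$ and $2\eta K_{22}=1+2^{1/\kappa_0}$. Then $\Lambda(p)=(p/\kappa_0-1)\log2$. So a negative Lyapunov exponent does not ensure convergence even for quadratic residuals, and mean-square stability does not ensure it when $\beta>7/8$. For $\beta<7/8$, mean-square stability is more than is needed.

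We do not treat the boundary case $\kappa=\kappa_*(\beta)$. Within the smaller class of analytic residuals, our results give the exact threshold $4/3$ for $\beta=3/4$. For $\beta=1-\frac1{2m}$ with $m\ge3$, they only place it between $4-2/\beta$ and $\frac83(2\beta-1)$.
\end{rem}

\appendix
\section{Networks with redundant neurons}
Theorems \ref{thm:main} and \ref{thm:sharp} describe the worst case for a given exponent. Here we find the exact threshold for one standard model. Consider the two-layer network with quadratic activation $x\mapsto|W^\top x|^2$, where $W\in\R^{d\times m}$. Suppose that the labels come from such a network of width $m_*\le m$, so that
\[
r_i(W)=x_i^\top(WW^\top-M_*)x_i,\qquad M_*\succeq0,\quad1\le\operatorname{rank}M_*=m_*<d .
\]
We assume that the matrices $x_ix_i^\top$ span the symmetric matrices. Then $F(W)=0$ exactly when $WW^\top=M_*$. At every zero, and for every width $m\ge m_*$,
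\[
K_{ij}=4\ip{x_i}{x_j}\,x_i^\top M_*x_j .
\]
In particular, $\kappa$ does not depend on the width.

\begin{thm}\label{thm:net}
Let Assumption \ref{A3} hold.
\begin{enumerate}[(i)]
\item Suppose that $m=m_*$ and $\kappa>0$, or that $m>m_*$ and $\kappa>1$. Then the probability that $F(W_k)\to0$ tends to one as $F(W_0)\to0$.
\item Suppose that $m>m_*$, $(K,\xi)$ is irreducible, and $0<\kappa<1$. Then for Lebesgue almost every $W_0\in\R^{d\times m}$, the probability that $F(W_k)\to0$ is zero.
\end{enumerate}
\end{thm}

\begin{proof}
Write $M=WW^\top$ and $r=\mathcal A(M-M_*)$, where $\mathcal A$ is linear and injective. A prime denotes the value after one step. With $T=2\eta\mathcal A^*\xi r$,
\begin{equation}\label{netstep}
W'=(I-T)W,\qquad M'=(I-T)M(I-T),\qquad r'=(I-\eta K\xi)r+O(|r|^2).
\end{equation}

(ii) For each finite sequence of batches, $\det(I-T_k)$ is a polynomial in $W_0$. It equals $1$ at the zeros of $F$, so it vanishes only on a null set. Hence for almost every $W_0$, all iterates have rank $\min\{d,m\}>m_*$. On the event $F(W_k)\to0$, Lemma \ref{lem:speed} with $p=1$ and $\mathcal U=\{|r|<\delta\}$ gives $\sum_k\|T_k\|<\infty$ almost surely. The product of the matrices $I-T_k$ then converges to an invertible matrix. So $W_k$ converges to a matrix of rank larger than $m_*$, which contradicts $W_kW_k^\top\to M_*$.

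(i) We work where $|r|$ is small, and split matrices into blocks along $\operatorname{range}M_*\oplus\ker M_*$. Let
\[
\Sigma=M_{22}-M_{21}M_{11}^{-1}M_{12}\succeq0,
\]
padded with zeros to a $d\times d$ matrix. The range of $K$ is the image under $\mathcal A$ of the symmetric matrices whose $22$ block vanishes. Therefore
\begin{equation}\label{schur}
P^\perp r=P^\perp\mathcal A\Sigma+O(|r|^2),\qquad|P^\perp\mathcal A\Sigma|\ge c\|\Sigma\| .
\end{equation}
We will find $q>0$ and a nonnegative function $\mathcal V$, tending to $0$ with $r$, such that
\begin{equation}\label{netdrift}
\E\mathcal V'-\mathcal V\le-\tfrac14|r|^q\qquad\text{when }|r|\le\delta .
\end{equation}
This suffices. Indeed, if $\tau$ is the first time that $|r_k|>\delta$, then $\E\sum_{k<\tau}|r_k|^q\le4\mathcal V(W_0)$, and $|r_{\tau-1}|\ge c\delta$ on $\{\tau<\infty\}$.

If $m=m_*$, then $\Sigma=0$, and $\mathcal V=V_q(r)$ works for any $q<\kappa$.

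Let $m>m_*$. The difference $\Sigma'-\Sigma$ is a smooth function of $(M_{11},M_{12},\Sigma,T)$. It vanishes when $T=0$. It also vanishes when $\Sigma=0$, since then $M'$ has rank $m_*$. Computing its derivative in $T$ at $M_{12}=0$ gives
\[
\Sigma'=\Sigma-T_{22}\Sigma-\Sigma T_{22}+O(\|\Sigma\||r|^2).
\]
Put $\ell=\operatorname{tr}\Sigma-4\ip{K^+r}{\mathcal A\Sigma}$, where $K^+$ is the pseudoinverse. Then $\ell$ is comparable to $\|\Sigma\|$. By \eqref{netstep} and \eqref{schur},
\[
\E\ell'-\ell=-4\eta\ip r{\mathcal A\Sigma}+4\eta\ip{Pr}{\mathcal A\Sigma}+O(\ell|r|^2)\le-c\ell^2+C\ell|r|^2 .
\]
Choose $1<1+\gamma<q<\min\{\kappa,2\}$ and $\mathcal V=\ell^\gamma+V_q(r)$. Concavity, Lemma \ref{lem:lyap}(a) and \eqref{schur} give
\[
\E\mathcal V'-\mathcal V\le-c\ell^{1+\gamma}-\tfrac12|r|^q+C\ell^q+C|r|^2,
\]
which implies \eqref{netdrift} for small $\delta$.
\end{proof}

As an example, take $M_*=\operatorname{diag}(1,0)$, the inputs $(1,1)$, $(1,-1)$, $(2,0)$, batches of size one, and $\eta=1/24$. On the range of $K$, the linearized steps for the first two inputs have product zero, so $\kappa>0$. The third has the eigenvalue $-7$, so $\kappa\le\log3/\log7<1$. Thus one neuron learns these data from a nearby initialization, while two or more almost never do.

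\section{Proof of Lemma \ref{lem:lyap}}\label{app:lem}
\begin{proof}
By homogeneity and uniform continuity on bounded sets, it is enough to prove both inequalities for $u'=(I-\eta K\xi)u$, with $\frac34$ in place of $\frac12$.

(a) Choose $k$ with $\E\|\Pi_kP\|^q\le\frac12$, and put $V_q(u)=2\sum_{j<k}\E|\Pi_jPu|^q$. If $P^\perp u=0$, then
\[
\E V_q(u')-V_q(u)=2\E|\Pi_ku|^q-2|u|^q\le-|u|^q .
\]
So on the unit sphere, the continuous function $\E V_q(u')-V_q(u)+\frac34$ is negative near $\{P^\perp u=0\}$. It is therefore at most $C|P^\perp u|^q$.

(b) Let $\mathbf e_i$ be the coordinate vectors and $D_i=\mathbf e_i\mathbf e_i^\top$. Since the values of $\xi$ span the diagonal matrices, $KD_i$ is a linear combination of $I$ and the values of $I-\eta K\xi$. Any two indices $i,j$ are joined in the graph of $K$ by a path $i=i_0,\dots,i_h=j$ with $h\le n-1$, and
\[
KD_{i_h}\cdots KD_{i_0}u=u_i\Big(\prod_{t=1}^hK_{i_ti_{t-1}}\Big)K\mathbf e_j .
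\]
Thus $u_iK\mathbf e_j$ is a linear combination, with fixed coefficients, of the possible values of $\Pi_lu$ for $0\le l\le n$. Apply an independent copy of $\Pi_k$ and take $p$-th moments. This gives
\[
|u|^p\,\E\|\Pi_kP\|^p\le C\sum_{l=0}^n\E|\Pi_{k+l}u|^p,
\]
with $C$ independent of $k$. Since $\Lambda(p)>0$, we can fix $k$ so that the sum on the right is at least $(n+2)|u|^p$. Then $U_p(u)=\sum_{l=0}^n\sum_{j<k+l}\E|\Pi_ju|^p$ satisfies
\[
\E U_p(u')-U_p(u)=\sum_{l=0}^n\big(\E|\Pi_{k+l}u|^p-|u|^p\big)\ge|u|^p .\qedhere
\]
\end{proof}

\end{document}
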